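# Lossless Filter Design for Cooperative $\mathcal H_\infty$-type Estimation on Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that on every strongly connected directed graph, consensus filters of plant order attain, with finite gains, exactly the performance bound of the centralized $\mathcal H_\infty$ filter. Performance is measured by the weighted sum of the nodes' error energies, and the measurement noise is assumed nonsingular. For independent disturbance channels and one gain matrix per link, coupling gains of size $6\Delta\omega$ suffice, where $\Delta$ is the graph diameter and $\omega$ is the sum of the decay rates of the centralized filter. In the same setting in discrete time, one exchange of estimates per step suffices if the filter is slow compared with $1/\Delta$. Both conditions are sharp up to absolute constants on every such graph with $\Delta\ge4$, in the worst case over plants, sensors and error weights. For independent channels, we also give a design algorithm with one-way communication that reaches any level above the centralized optimum in finitely many steps.

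## I. Introduction

When all measurements of a linear system are available in one place, the Kalman filter [1] and the $\mathcal H_\infty$ filter [2], [3] solve the respective optimal estimation problems. In a sensor network, each node instead runs its own filter and corrects it with the estimates of its neighbors [4]. Stability of such networks is well understood [5]–[7]. Much less is known about the best performance they can deliver.

For $\mathcal H_\infty$ performance, Ugrinovskii [8] derived design conditions in the form of coupled linear matrix inequalities (LMIs). Wu, Li, Ugrinovskii and Allgöwer [9] solved these LMIs in a distributed way on balanced graphs, and observed that better performance comes with larger gains. Further conditions are given in [10] and, for strongly connected graphs, in [11]. All of them are sufficient conditions. They leave open how much is lost against a centralized filter, and how much gain is needed to avoid the loss.

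Two other lines of work are close to these questions. Distributed Kalman–Bucy filters approach centralized performance as the coupling gain tends to infinity [12], [13]. This suggests that a high gain also recovers any $\mathcal H_\infty$ level with some slack, but the gain in such an argument depends on the slack and on the spectral gap of the graph. Exact $\mathcal H_\infty$ solutions are known for nested and for delayed information patterns [14], [15], but they share measurements and are not consensus filters.

In this paper we answer both questions for strongly connected graphs.

1. The filters of [8], [9] lose nothing. Every solution of the centralized Riccati inequality, including one without slack, yields finite gains with the same error bound and any prescribed bound on the disagreement (Theorem 1).
2. With independent disturbance channels and one gain per link, the coupling gain need not exceed $6\Delta\omega$ (Theorem 2). The graph enters only through its diameter.
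3. In discrete time, under the same assumptions, one exchange per step preserves the centralized bound if a dimensionless rate $g$ of the filter is at most $1/(3\Delta)$ (Theorem 3).
4. In the worst case, the last two results are sharp up to constants, and beyond these thresholds performance deteriorates exponentially (Theorem 4). The discrete-time lower bound covers all protocols that move data one link per step.

Theorem 5 adds a distributed design algorithm that does not require a balanced graph.

The main idea is to treat coupling gains as a matrix-valued flow that carries information from the nodes that measure it to the nodes that need it. The flow only has to be conserved, so the network need not mix quickly. We use sums of local storage functions as in [8]. Weighting estimates by information matrices, with scalar shares, is the principle of covariance intersection [16], [17]. Our algorithm builds on push-sum [18].

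Section II fixes the setting and the centralized benchmark. Section III contains the results, Section IV an example, and Section V the conclusion.

## II. Preliminaries and Background

### A. Notation

Inequalities between symmetric matrices refer to the semidefinite order. For $P\ge0$ we write $\|x\|_P^2=x^\top Px$. For $X>0$ and a square matrix $K$, $\|K\|_X$ is the operator norm induced by $\|\cdot\|_X$. The $\mathcal L_2[0,\infty)$ norm is $\|\cdot\|_2$.

### B. Communication graphs

The directed graph $\mathcal G$ has nodes $1,\dots,N$, $N\ge2$, and no self-loops. Node $k$ receives from the nodes in $\mathcal N_k$ and sends to those in $\mathcal M_k$. We set $p_k=|\mathcal N_k|$ and $q_k=|\mathcal M_k|$.

Throughout the paper, $\mathcal G$ is strongly connected. The length of a shortest path from $j$ to $k$ is $\operatorname{dist}(j,k)$, and the diameter $\Delta$ is its maximum. The Laplacian $\Lambda$ is defined by $(\Lambda v)_k=\sum_{j\in\mathcal N_k}(v_k-v_j)$. Its kernel consists of the constant vectors, and $\Lambda^\top\pi=0$ for a vector $\pi$ with positive entries.

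### C. Distributed $\mathcal H_\infty$ estimation and the centralized benchmark

Consider the system

$$\dot x=Ax+Bd,\qquad y_k=C_kx+D_kd,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

with disturbance $d\in\mathcal L_2$. Let $y$, $C$, $D$ be obtained by stacking the $y_k$, $C_k$, $D_k$. The nodes run the filters

$$\dot{\hat x}_k=A\hat x_k+L_k(y_k-C_k\hat x_k)+\sum_{j\in\mathcal N_k}K_{kj}(\hat x_j-\hat x_k),\qquad \hat x_k(0)=0. \tag{2}$$

We speak of *node gains* if $K_{kj}=K_k$ for all $j$, as in [8], [9], and of *link gains* in general, as in [19].

Let $e_k=x-\hat x_k$, fix weights $Q_k>0$, and put $Q=\sum_kQ_k$. The filters are *stable* if all errors decay exponentially for $d=0$. An estimator *attains the level* $\gamma$ if, for some $P>0$ and all $x_0,d$,

$$\sum_k\int_0^\infty\|e_k\|_{Q_k}^2\,dt\le\gamma\left(\|x_0\|_P^2+\|d\|_2^2\right). \tag{3}$$

The disagreement is $\Psi(\hat x)=\frac1N\sum_k\sum_{j\in\mathcal N_k}\|\hat x_j-\hat x_k\|^2=\Psi(e)$. The setting of [9], with model disturbance $\xi$ and sensor noises $\eta_k$, corresponds to $Q_k=I/N$ and $d=(\xi,\eta_1/\sqrt N,\dots,\eta_N/\sqrt N)$.

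**Assumption 1.** $E=DD^\top>0$.

**Assumption 2** (independent channels). $BD^\top=0$, and $D_jD_k^\top=0$ for $j\ne k$.

Assumption 1 is made throughout. It holds when every measured coordinate has some noise of its own. Assumption 2 is used only where stated.

Let $\gamma^*$ be the infimum of the levels attained by arbitrary causal maps $y\mapsto(\hat x_1,\dots,\hat x_N)$. These maps may be nonlinear and time-varying, and they have immediate access to all measurements. Define

$$\widetilde A=A-BD^\top E^{-1}C,\qquad \widetilde B=B(I-D^\top E^{-1}D),\qquad S=C^\top E^{-1}C,$$

and consider the Riccati inequality

$$R:=X\widetilde A+\widetilde A^\top X+X\widetilde B\widetilde B^\top X+Q/\gamma-S\le0,\qquad X>0. \tag{4}$$

With $L=(X^{-1}C^\top+BD^\top)E^{-1}$, we have

$$R=X(A-LC)+(A-LC)^\top X+X(B-LD)(B-LD)^\top X+Q/\gamma. \tag{5}$$

The *centralized filter* is $\dot{\hat x}=A\hat x+L(y-C\hat x)$, $\hat x(0)=0$. The sum of its decay rates is

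$$\omega=-\operatorname{tr}(A-LC).$$

The following is a version of the classical result [2], [3]. We prove it in the form needed here.

**Proposition 1.** *If (4) holds, the centralized filter attains the level $\gamma$ with $P=X$. Conversely, (4) is feasible for every $\gamma>\gamma^*$.*

*Proof.* The first claim follows from (5) with the storage function $\|x-\hat x\|_X^2$.

Suppose that some causal estimator attains a level $\gamma'<\gamma$. By (3), it maps $y=0$ to $\hat x_k=0$. Choose $d=-D^\top E^{-1}Cx+(I-D^\top E^{-1}D)v$ on $[0,T]$, and $d=0$ afterwards. Then $y=0$ and $e_k=x$ on $[0,T]$. Hence all solutions of $\dot x=\widetilde Ax+\widetilde Bv$ satisfy

$$\|x_0\|_P^2+\int_0^T\left(\|v\|^2+x^\top(S-Q/\gamma')x\right)dt\ge0.$$

Let $\dot Z=S-Q/\gamma'-Z\widetilde A-\widetilde A^\top Z-Z\widetilde B\widetilde B^\top Z$, $Z(0)=P$. As long as $Z$ exists, the left-hand side above equals

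$$x(T)^\top Z(T)x(T)+\int_0^T\|v-\widetilde B^\top Zx\|^2dt.$$

The choice $v=\widetilde B^\top Zx$ shows that $Z\ge0$, and $v=0$ bounds $Z$ from above on bounded intervals. Thus $Z$ exists for all times. By convexity of $Z\mapsto Z\widetilde B\widetilde B^\top Z$, the average $X=\frac1T\int_0^TZ\,dt>0$ satisfies $R\le P/T-(1/\gamma'-1/\gamma)Q$. For large $T$ this gives (4). ∎

## III. Lossless Design of Filter Gains

No network can attain a level below $\gamma^*$. The strongest possible design goal is therefore the following.

**Problem 1.** Given any solution of (4), find stable filters (2) that satisfy (3) with the same $\gamma$ and with $P=X$. Determine how large the coupling gains have to be.

### A. Exact recovery with node gains

Partition $L=[L^1\ \cdots\ L^N]$ according to the sensors.

**Theorem 1.** *Let $X$ and $\gamma$ satisfy (4), and let $\beta>0$. There are node gains $K_k$ such that the filters (2) with $L_k=NL^k$ are stable and satisfy, with $P=X$,*

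$$\int_0^\infty\Big(\frac1\gamma\sum_k\|e_k\|_{Q_k}^2+\beta\Psi(\hat x)\Big)dt\le\|x_0\|_P^2+\|d\|_2^2. \tag{6}$$

*In particular, such filters attain every level $\gamma>\gamma^*$, and they attain $\gamma^*$ itself whenever (4) is feasible at $\gamma^*$.*

*Proof.* Put $V=\frac1N\sum_k\|e_k\|_X^2$ and

$$A_k=A/N-L^kC_k,\qquad B_k=B/N-L^kD_k,\qquad F_k=XK_k/N.$$

The errors satisfy $\frac1NX\dot e_k=XA_ke_k+XB_kd+F_k\sum_{j\in\mathcal N_k}(e_j-e_k)$. Maximizing over $d$ gives

$$\dot V+\frac1\gamma\sum_k\|e_k\|_{Q_k}^2-\|d\|^2\le h(e)+c_F(e),$$

where

$$h(e)=\sum_ke_k^\top(XA_k+A_k^\top X+Q_k/\gamma)e_k+\Big\|\sum_kB_k^\top Xe_k\Big\|^2,$$

$$c_F(e)=2\sum_k\sum_{j\in\mathcal N_k}e_k^\top F_k(e_j-e_k).$$

Write $e_k=z+\delta_k$ with $\sum_k\delta_k=0$, and define

$$H_k=XA_k+A_k^\top X+Q_k/\gamma+X(B-LD)B_k^\top X.$$

By (5), $\sum_kH_k=R$. Expanding both forms yields

$$h(e)+c_F(e)=z^\top Rz+2z^\top\sum_k\Big(H_k-p_kF_k+\sum_{i\in\mathcal M_k}F_i\Big)\delta_k+h(\delta)+c_F(\delta).$$

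Since $R$ may be zero, the mixed term cannot be dominated by a high gain. We cancel it by imposing

$$p_kF_k-\sum_{i\in\mathcal M_k}F_i=H_k-R/N,\qquad k=1,\dots,N. \tag{7}$$

The mixed term then equals $\frac2Nz^\top R\sum_k\delta_k=0$. Entry by entry, (7) has the form $\Lambda^\top f=b$ with $\sum_kb_k=0$. It therefore has a solution $F^0$, and $F_k=F_k^0+\kappa\pi_kI$ is a solution for every $\kappa\ge0$.

From $\Lambda^\top\pi=0$ we obtain

$$c_F(\delta)=c_{F^0}(\delta)-\kappa\sum_k\sum_{j\in\mathcal N_k}\pi_k\|\delta_j-\delta_k\|^2.$$

The form $\Psi$ is positive definite on the subspace $\sum_k\delta_k=0$. On this subspace, $h+c_{F^0}\le c_0\Psi$ for some $c_0\ge0$. With $\kappa=(c_0+\beta)/(N\min_k\pi_k)$ we conclude that

$$\dot V+\frac1\gamma\sum_k\|e_k\|_{Q_k}^2+\beta\Psi\le\|d\|^2.$$

This proves stability. Since $V(0)=\|x_0\|_X^2$, integration gives (6). The last statement follows from Proposition 1. ∎

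**Remark 1.** The function $V$ does not depend on the graph. Thus (6) also holds under arbitrary switching among strongly connected graphs, if the gains belonging to the current graph are used.

**Remark 2.** Theorem 1 has no minimum-variance counterpart. The Kalman–Bucy estimate has relative degree one with respect to each sensor it uses. In (2), $\hat x_k$ has relative degree at least two with respect to $y_j$ for $j\ne k$.

### B. Gains that are linear in the diameter

The gain $\kappa$ above still depends on spectral properties of the graph. We now remove this dependence. Under Assumption 2, $\widetilde A=A$, $\widetilde B=B$ and $S=\sum_kS_k$, where

$$E_k=D_kD_k^\top,\qquad S_k=C_k^\top E_k^{-1}C_k.$$

A *flow* assigns a matrix $Y_{kj}\ge0$ to each link from $j$ to $k$. Its inflow and outflow at node $k$ are $Y_k^{\rm in}=\sum_{j\in\mathcal N_k}Y_{kj}$ and $Y_k^{\rm out}=\sum_{i\in\mathcal M_k}Y_{ik}$.

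**Lemma 1.** *Let Assumption 2 hold. Suppose that a flow, matrices $X_k>0$ and numbers $w_k>0$ with $\sum_kw_k=1$ satisfy, for all $k$,*

$$X_kA+A^\top X_k+w_k^{-1}X_kBB^\top X_k\le S_k-Q_k/\gamma+Y_k^{\rm in}-Y_k^{\rm out}. \tag{8}$$

*Then the filters (2) with*

$$L_k=X_k^{-1}C_k^\top E_k^{-1},\qquad K_{kj}=X_k^{-1}Y_{kj} \tag{9}$$

*are stable and satisfy (3) with $P=\sum_kX_k$. If $Y_{kj}\ge(\beta/N)I$ on all links, they also satisfy (6).*

*Proof.* Let $V=\sum_k\|e_k\|_{X_k}^2$. We have

$$X_k\dot e_k=(X_kA-S_k)e_k+(X_kB-C_k^\top E_k^{-1}D_k)d+\sum_{j\in\mathcal N_k}Y_{kj}(e_j-e_k).$$

The part of $\dot V$ containing $d$ is $2d^\top b\le\|d\|^2+\|b\|^2$, where $b=\sum_k(B^\top X_k-D_k^\top E_k^{-1}C_k)e_k$. Assumption 2 and the Cauchy–Schwarz inequality give

$$\|b\|^2=\Big\|\sum_kB^\top X_ke_k\Big\|^2+\sum_k\|e_k\|_{S_k}^2\le\sum_k\Big(w_k^{-1}\|B^\top X_ke_k\|^2+\|e_k\|_{S_k}^2\Big).$$

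On each link,

$$2e_k^\top Y_{kj}(e_j-e_k)=\|e_j\|_{Y_{kj}}^2-\|e_k\|_{Y_{kj}}^2-\|e_j-e_k\|_{Y_{kj}}^2.$$

Summed over all links, the first two terms on the right give $\sum_ke_k^\top(Y_k^{\rm out}-Y_k^{\rm in})e_k$. Hence (8) implies

$$\dot V+\frac1\gamma\sum_k\|e_k\|_{Q_k}^2+\sum_k\sum_{j\in\mathcal N_k}\|e_j-e_k\|_{Y_{kj}}^2\le\|d\|^2,$$

and all claims follow. ∎

By (9), a coupling gain is the ratio of a flow to a storage matrix. The next lemma keeps this ratio small by giving more storage to nodes with heavy traffic. Storage itself has to be supplied with information, which leads to a fixed-point equation.

**Lemma 2.** *Let Assumption 2 hold. For $M>0$, put $\tau(Y)=\operatorname{tr}(M^{-1}Y)$ and $g=\tau(S+Q/\gamma)$. There are a flow and numbers $w_k>0$ with $\sum_kw_k=1$ such that, for all $k$,*

$$S_k-Q_k/\gamma+Y_k^{\rm in}-Y_k^{\rm out}=w_k(S-Q/\gamma), \tag{10}$$

$$\tau(S_k)+\tau(Y_k^{\rm in})/\Delta\le3g\,w_k. \tag{11}$$

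*Proof.* Fix a root $r$ and, for each $k$, shortest paths from $k$ to $r$ and from $r$ to $k$. For a probability vector $w$, define the positive semidefinite matrices

$$U_k=S_k+w_kQ/\gamma,\qquad W_k=Q_k/\gamma+w_kS.$$

Both families sum to $S+Q/\gamma$. Let $Y(w)$ be the flow obtained by sending each $U_k$ from $k$ to $r$, and each $W_k$ from $r$ to $k$, along the chosen paths.

For $k\ne r$ we have $Y_k^{\rm out}-Y_k^{\rm in}=U_k-W_k$. At the root, this difference is $\sum_{k\ne r}(W_k-U_k)=U_r-W_r$. Thus (10) holds for every $w$.

Each path has at most $\Delta$ links, so $\sum_k\tau(Y_k^{\rm in}(w))\le2\Delta g$. Consequently, the affine functions

$$f_k(w)=\frac{\tau(S_k+Q_k/\gamma)+\tau(Y_k^{\rm in}(w))/\Delta}{3g}$$

are positive and have sum at most one. Adding the remainder $1-\sum_kf_k(w)$ to the component $r$ gives an affine map of the probability simplex into itself. At a fixed point, $w_k\ge f_k(w)>0$ for all $k$, which implies (11). ∎

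**Theorem 2.** *Let Assumption 2 hold, and let $X$ and $\gamma$ satisfy (4). There are link gains for which the filters (2) are stable, satisfy (3) with the same $\gamma$ and $P=X$, and obey*

$$\|L_kC_k\|_X\le6\omega,\qquad\sum_{j\in\mathcal N_k}\|K_{kj}\|_X\le6\Delta\omega,\qquad k=1,\dots,N. \tag{12}$$

*Proof.* Apply Lemma 2 with $M=X$, and set $X_k=w_kX$. By (10), inequality (8) becomes $w_kR\le0$. Lemma 1 gives stability and (3) with $P=X$.

For $Y\ge0$ we have $\|X^{-1}Y\|_X\le\tau(Y)$. By (9) and (11), the two quantities in (12) are therefore at most $3g$ and $3g\Delta$. Finally, $\tau(R)\le0$ implies $2\operatorname{tr}A\le\tau(S)-\tau(Q/\gamma)$, so that $2\omega=2\tau(S)-2\operatorname{tr}A\ge g$. ∎

**Remark 3.** By a Schur complement, (8) is a system of coupled LMIs. Summing (8) over $k$ shows that $X=\sum_kX_k$ satisfies (4), and the proof above gives the converse. These LMIs are thus feasible exactly when the centralized inequality is. For $X_k=w_kX$, the norm in (12) is the one used in the gain constraint of [9]. The bound (12) grows as $\gamma$ approaches $\gamma^*$ only if the centralized rate $\omega$ does.

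**Remark 4.** Assumption 2 cannot be omitted from Theorem 2. Take $N=2$, $Q_k=1/2$, $\dot x=x$ and

$$y_1=x+2d_0+\varepsilon d_1,\qquad y_2=(1+\varepsilon)x+2d_0+\varepsilon d_2.$$

As $\varepsilon\to0$ we have $S\to3/4$, and (4) holds with $\gamma=2$, $X=S/2-1/4$ and $\omega\to5$.

For stable filters, let $\phi_{ki}$ be the transfer function from $y_i$ to $\hat x_k$, evaluated at $s=1$. Then $\phi_{k1}+(1+\varepsilon)\phi_{k2}=1$. If the gains stay bounded, so does $\phi_{k2}$, because $|\det(I-\mathcal A)|\ge1$ for every Hurwitz matrix $\mathcal A$. The gain from $d_0$ to $e_k$ at $s=1$ is $-2(1-\varepsilon\phi_{k2})$, so the level is at least $4-o(1)$.

### C. One exchange per sampling step

In discrete time, the limited resource is the number of exchanges. Replace the dynamics in (1) by $x^+=Ax+Bd$, and the integrals in (3) by sums. The centralized a priori $\mathcal H_\infty$ filter (cf. [3]) attains the level $\gamma$ with $P=X$ if

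$$X\ge Q/\gamma,\qquad M:=X+S-Q/\gamma>0,\qquad AM^{-1}A^\top+BB^\top\le X^{-1}, \tag{13}$$

where Assumption 2 is in force. The number $g=\operatorname{tr}\big(M^{-1}(S+Q/\gamma)\big)$ compares the information gained and spent in one step with the information stored. It is small for a slow filter.

**Theorem 3.** *Let Assumption 2 and (13) hold, and suppose that $g\Delta\le1/3$. Take $w$ and $Y$ from Lemma 2 for this $M$. Then the filters*

$$\tilde x_k=\hat x_k+(w_kM)^{-1}\Big(C_k^\top E_k^{-1}(y_k-C_k\hat x_k)+\sum_{j\in\mathcal N_k}Y_{kj}(\hat x_j-\hat x_k)\Big),\qquad\hat x_k^+=A\tilde x_k,$$

*with $\hat x_k(0)=0$, are stable and attain the level $\gamma$ with $P=X$.*

*Proof.* Put $Y_{kk}=w_kM-S_k-Y_k^{\rm in}$. By (11), $\tau(S_k+Y_k^{\rm in})\le3g\Delta w_k\le w_k$, so $Y_{kk}\ge0$. By (10),

$$Y_{kk}+Y_k^{\rm out}=w_kX-Q_k/\gamma. \tag{14}$$

The error $\tilde e_k=x-\tilde x_k$ satisfies

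$$w_kM\tilde e_k=\sum_{j\in\mathcal N_k\cup\{k\}}Y_{kj}e_j-C_k^\top E_k^{-1}D_kd.$$

Multiply by $\tilde e_k^\top$ and apply the Cauchy–Schwarz inequality, using $Y_{kk}+Y_k^{\rm in}+S_k=w_kM$. This gives

$$w_k\|\tilde e_k\|_M^2\le\sum_{j\in\mathcal N_k\cup\{k\}}\|e_j\|_{Y_{kj}}^2+\|D_kd\|_{E_k^{-1}}^2.$$

Let $d_B$ be the orthogonal projection of $d$ onto the row space of $B$. Since $e_k^+=A\tilde e_k+Bd_B$, the last inequality in (13) yields $\|e_k^+\|_X^2\le\|\tilde e_k\|_M^2+\|d_B\|^2$. The row spaces of $B,D_1,\dots,D_N$ are mutually orthogonal, so

$$\|d_B\|^2+\sum_k\|D_kd\|_{E_k^{-1}}^2\le\|d\|^2.$$

For $V=\sum_kw_k\|e_k\|_X^2$, these estimates and (14) give

$$V^+\le V-\frac1\gamma\sum_k\|e_k\|_{Q_k}^2+\|d\|^2.$$

Stability follows, and summation over time proves the bound. ∎

The centralized bound is thus preserved although each node transmits only its estimate, once per step, and a measurement may need $\Delta$ exchanges to cross the network.

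### D. Lower bounds

Fix a node $u$ and consider a scalar plant with $A=a$, $B=0$ and

$$y_u=x+d_u,\qquad y_k=d_k\quad(k\ne u). \tag{15}$$

Let $\sum_kQ_k=1$, and define the mean distance $\ell=\sum_kQ_k\operatorname{dist}(u,k)$.

On every graph we can arrange that $\ell\ge\Delta/2$, by choosing $\operatorname{dist}(u,v)=\Delta$ and $Q_v\ge1/2$. On undirected graphs, the uniform weights $Q_k=1/N$ suffice. Indeed, $\operatorname{dist}(u,k)+\operatorname{dist}(v,k)\ge\Delta$ for all $k$, so one of $u,v$ has mean distance at least $\Delta/2$.

**Theorem 4.** *Consider the sensors (15).*

*(a) In continuous time, let $a>0$. Then (4) holds with $\gamma=2$, $X=1/(4a)$ and $\omega=3a$. Let $\kappa\ge\omega/12$. If stable filters (2), with arbitrary $L_k$ and with $\sum_j|K_{kj}|\le\kappa$ for all $k$, attain the level $\Gamma$, then*

$$\Gamma\ge\exp\Big(\frac{\omega(\ell-1)}{12\kappa}\Big).$$

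*(b) In discrete time, let $1<a^2\le2$. Then (13) holds with $\gamma=2$, $X=1/(2a^2-2)$ and $g=3(1-a^{-2})$. Consider any estimator, linear or not, in which $\hat x_k(t)$ depends on $y_u(s)$ only for $s\le t-\operatorname{dist}(u,k)$. If it attains the level $\Gamma$, then*

$$\Gamma\ge\exp(g\ell/3).$$

*Consequently, if $\Delta\ge4$ and $\ell\ge\Delta/2$, the level $2$ requires $\max_k\sum_j|K_{kj}|\ge\Delta\omega/34$ in case (a), and it is unattainable for $g\Delta\ge5$ in case (b).*

*Proof.* Conditions (4) and (13) are checked by substitution.

(a) Let $\Phi_k(s)$ be the transfer function from $y_u$ to $\hat x_k$. These functions are stable and satisfy

$$(s-a)\Phi_k=\sum_jK_{kj}(\Phi_j-\Phi_k)\quad(k\ne u),\qquad(s-a+L_u)\Phi_u=L_u+\sum_jK_{uj}(\Phi_j-\Phi_u).$$

At $s=a$, the unique solution is $\Phi_k(a)=1$ for all $k$. Taking $x_0=0$ in (3) shows that $\sum_kQ_k|\Phi_k(i\nu)|^2\le\Gamma$ for all real $\nu$. By concavity of the logarithm,

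$$\varphi(\nu):=\sum_kQ_k\ln|\Phi_k(i\nu)|^2\le\ln\Gamma.$$

Now let $s=i\nu$ with $|\nu|\ge4\kappa\ge a$. For $k\ne u$, the first equation gives $|\Phi_k|\le\frac13\max_{j\in\mathcal N_k}|\Phi_j|$. The largest modulus thus occurs at $u$. An in-neighbor of a node at distance at least $m$ from $u$ has distance at least $m-1$, so induction on $m$ yields

$$|\Phi_k|\le3^{-\operatorname{dist}(u,k)}|\Phi_u|.$$

With $\zeta=i\nu-a+L_u$, the second equation gives $(|\zeta|-2\kappa)|\Phi_u|\le|L_u|$. Here $|\zeta|\ge4\kappa$ and $|L_u|\le|L_u-a|+|\nu|\le\sqrt2|\zeta|$. Hence $|\Phi_u|\le2\sqrt2<3$, and

$$\varphi(\nu)\le-2(\ell-1)\ln3\qquad\text{for }|\nu|\ge4\kappa.$$

Let $\mu$ be the probability measure with density $a/(\pi(a^2+\nu^2))$. The Poisson–Jensen inequality for stable rational functions states that $\ln|\Phi_k(a)|\le\int\ln|\Phi_k(i\nu)|\,d\mu$. Therefore $\int\varphi\,d\mu\ge0$. In particular $\Gamma\ge1$, which settles the case $\ell\le1$. For $\ell>1$, put

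$$\theta=\mu\{|\nu|\ge4\kappa\}=\frac2\pi\arctan\frac a{4\kappa}\ge\frac a{8\kappa}.$$

Then $0\le(1-\theta)\ln\Gamma-2\theta(\ell-1)\ln3$. This gives $\ln\Gamma\ge a(\ell-1)/(4\kappa)$, as claimed.

(b) Take $x_0=1$ and $d_u(t)=-x(t)$ for $t\le T$, with all other disturbance values zero. Up to time $T+\operatorname{dist}(u,k)$, node $k$ has the same data as for $(x_0,d)=0$, so its estimate is zero. Thus

$$\sum_kQ_k\sum_{t=0}^{T+\operatorname{dist}(u,k)}a^{2t}\le\Gamma\Big(P+\sum_{t=0}^Ta^{2t}\Big).$$

Letting $T\to\infty$ gives $\Gamma\ge\sum_kQ_ka^{2\operatorname{dist}(u,k)}\ge\exp(\ell\ln a^2)\ge\exp(g\ell/3)$.

For the last statement, note that $\ell-1\ge\Delta/4\ge1$. Gains of at most $\omega/12$ give $\Gamma\ge\exp(1)>2$ by (a). For larger gains, $\Gamma=2$ forces $\kappa\ge\Delta\omega/(48\ln2)\ge\Delta\omega/34$. In case (b), $g\Delta\ge5$ gives $\Gamma\ge\exp(5/6)>2$. ∎

### E. Distributed calculation of the gains

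We now solve (8) by one-way broadcasts of $O(n^2)$ numbers per step. Node $k$ knows $A$, $BB^\top$, $N$, the targets $\gamma$ and $\beta$, and its own $C_k,E_k,Q_k,q_k$. The nodes average their information by push-sum [18] and use the recorded traffic as the flow. The initial values are $J_k(0)=S_k-Q_k/\gamma$, $w_k(0)=1/N$ and $Z_k(0)=0$.

**Algorithm 1: Step $T\ge1$ at node $k$**

1. Record and mix:
$$Z_k(T)=Z_k(T-1)+J_k(T-1),\qquad(J_k,w_k)(T)=\sum_{j\in\mathcal N_k\cup\{k\}}\frac{(J_j,w_j)(T-1)}{q_j+1}.$$
2. Broadcast $Y_k=\big(Z_k(T)+T^2w_k(T)I\big)/(q_k+1)$, and set $Y_{ik}=Y_k$ for all $i\in\mathcal M_k$.
3. Test whether $Y_k\ge(\beta/N)I$ and whether (8), with $w_k=w_k(T)$, has a solution $X_k>0$. If so, store the gains (9).

**Theorem 5.** *Let Assumption 2 hold and let $\beta>0$. If all nodes pass the test at the same step, the gains of that step give stable filters that satisfy (6) with $P=\sum_kX_k$. If $\gamma>\gamma^*$, this happens at every step from some $T_0$ on. If $\gamma^*>0$, then $T_0=O\big(\log\frac1{\gamma-\gamma^*}\big)$ as $\gamma\downarrow\gamma^*$, with all other data fixed.*

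*Proof.* The mixing matrix is column stochastic, so $\sum_kw_k(T)=1$. The first claim then follows from Lemma 1.

The mixing matrix is also primitive. Hence there are $\bar w_k>0$ and $\lambda\in(0,1)$ with

$$w_k(T)=\bar w_k+O(\lambda^T),\qquad J_k(T)=\bar w_k(S-Q/\gamma)+O(\lambda^T).$$

In particular $Z_k(T)=O(T)$, and so $Y_k\ge(\beta/N)I$ for large $T$. By telescoping, the right-hand side of (8) equals

$$J_k(T)+T^2\big(w_k(T+1)-w_k(T)\big)I=w_k(T)(S-Q/\gamma)+O(T^2\lambda^T).$$

By Proposition 1, (4) has a solution $X$ at the level $\gamma'=(\gamma+\gamma^*)/2$. For $X_k=w_k(T)X$, the left-hand side of (8) is at most $w_k(T)(S-Q/\gamma')$. The test therefore succeeds once the margin $w_k(T)(1/\gamma'-1/\gamma)Q$ dominates the remainder $O(T^2\lambda^T)$. For $\gamma$ near $\gamma^*>0$, the constants are uniform and the margin is of order $\gamma-\gamma^*$. This gives the bound on $T_0$. ∎

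The nodes detect a successful step by forwarding a failure flag for $N-1$ further steps.

**Remark 5.** The gains of Algorithm 1 need not satisfy (12). On an undirected graph with a given root, those of Theorem 2 can be computed in $O(\Delta)$ rounds. Use a breadth-first tree for all paths in Lemma 2, and its depth in place of $\Delta$. Two sweeps distribute the depth, $S$, $Q$ and $X$. For $k\ne r$, the function $f_k$ depends only on the subtree of $k$, and the coefficient of $w_k$ in it is at most $1/3$. A third sweep thus solves $w_k=f_k(w)$ from the leaves upwards, and the root takes the remaining weight.

**Remark 6.** If the link from $j$ to $k$ is removed, (8) is restored by adding $Y_{kj}$ to every link of a detour from $j$ to $k$. Only the gains on the detour change. The level $\gamma$ and the storage function stay the same.

## IV. Example

Consider an undirected path with $Q_k=I/N$, independent channels, and informative sensors only at nodes $1$ and $N$. For any plant and any solution of (4), equation (10) is solved by

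$$w_k=\frac1N,\qquad Y_{k+1,k}=\Big(1-\frac kN\Big)S_1,\qquad Y_{k,k+1}=\frac kNS_N.$$

By Lemma 1, the gains

$$L_k=NX^{-1}C_k^\top E_k^{-1},\qquad K_{k+1,k}=(N-k)X^{-1}S_1,\qquad K_{k,k+1}=kX^{-1}S_N$$

attain the centralized level. Each node uses a neighbor's estimate only in the directions measured on that side. The coupling gains are of order $N$, whereas the inverse spectral gap of the path is of order $N^2$.

Specifically, let $\dot x=-x+\xi$, $y_1=x+\eta$ and $S_N=0$. Inequality (4) reads $(X-1)^2+1/\gamma\le2$. Hence $\gamma^*=1/2$, and (4) is feasible at $\gamma^*$ with $X=1$. The gains $L_1=N$ and $K_{k+1,k}=N-k$ are therefore optimal among all causal estimators.

For comparison, keep $L_1=N$ and use the same gain $\kappa>0$ on all links. Let $\phi_k$ be the static gain from $y_1$ to $\hat x_k$, and let $\bar\phi$ be the mean of the $\phi_k$. The level $1/2$ requires

$$\frac1N\sum_k\big(\xi-\phi_k(\xi+\eta)\big)^2-\frac12(\xi^2+\eta^2)\le0\qquad\text{for all }\xi,\eta\in\mathbb R.$$

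Equality holds at $(\xi,\eta)=(1,-1)$, so the derivative with respect to $\eta$ must vanish there. This means $\bar\phi=1/2$. However, summing the filter equations gives $\bar\phi=1-\phi_1$, and the maximum principle gives $\phi_1>\bar\phi$. Thus $\bar\phi<1/2$, and this high-gain design misses the optimum for every finite $\kappa$.

## V. Conclusion

On strongly connected graphs, consensus filters of plant order attain the centralized $\mathcal H_\infty$ bound for the summed estimation error with finite gains. For independent disturbance channels, the design reduces to routing a matrix-valued flow. The coupling gain it needs, and in discrete time the admissible speed of the filter, are determined by the diameter up to constants in the worst case. The smallest gain needed by filters with a single coupling matrix per node remains open.
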